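\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\Cs}{C_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{\Large Sharp Final-Policy Guarantees for Gibbs-Gap Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-Gap Policy Optimization (GGPO) learns from verifier-scored groups of
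responses by fitting a sequence of KL-regularized targets. For responses of
$H$ tokens, its known final-policy guarantee requires a token constraint, a
temperature of at least $2H+1$, and order $H^3$ samples, even when every round
samples from its own reference. We prove a stronger guarantee for the same
procedure. It holds at every temperature, uses a weaker coverage condition,
improves with group size, and accumulates fitting errors linearly across
rounds. Under the original assumptions, the per-round budget falls from $H^2$
to $\sqrt H$, up to logarithmic factors. A lower bound for long responses
shows that the new budget is optimal for this procedure, up to logarithms,
jointly in response length, accuracy, coverage, group size, and class size. At
a temperature near $\sqrt H$, GGPO with realizable classes of size $M$ comes
within $\eps$ of best-of-$K$ sampling using $\tO(HK\log M/\eps)$ responses,
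and no temperature does better under the standard refresh schedule. If the
token constraint is replaced by a cap on response-level ratios, the dependence
on $H$ disappears.
\end{abstract}

\section{Introduction}

A basic goal of reinforcement learning with verifiable rewards is to turn a
model that succeeds once in $K$ attempts into one that succeeds on its first
attempt. The training responses often come from a behavior policy that lags
behind the learner. GGPO, introduced by \citet{zhang2026}, handles this
mismatch without importance weights. It equalizes KL-adjusted rewards within
each group of responses and periodically resets its reference policy to the
current learner.

The main theorem of \citet[Theorems~3 and~13]{zhang2026} bounds the reward of
the last policy after $T$ such rounds. It assumes that the temperature $\beta$
is at least $2H+1$ and that each round changes every token log probability by
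at most $1/\beta$. Suppose the comparator succeeds at most $\Cs$ times as
often as the initial policy on each prompt. To reach error $\eps$ plus a
fitting residual, the theorem takes $T\approx\beta\log(\Cs/\eps)$ and
\begin{equation}\label{eq:old}
 n\asymp z\,\cC_p\left(\frac{\Cs T^2}{\eps}\right)^{1+\nu},
 \qquad \nu=\frac1{p-1},
\end{equation}
prompt groups per round. Here $z$ is a logarithmic loss-cover size, and
$\cC_p$ is a moment coefficient of order $2\le p\le\infty$ for the
learner-to-behavior ratio. The total budget is therefore at least of order
$H^3$. It does not decrease with the group size, and the temperature condition
excludes the value $\beta=0.01$ used in the GGPO experiments.

We determine which of these costs are necessary. The earlier proof shows that
each round is close to its Gibbs target in KL divergence. Final reward needs
less than this: each round only has to raise the odds of a correct response.
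We measure an update by how far it falls short of that goal. Small errors then
cost nothing, large errors have a bounded cost, and a truncated version of the
group loss controls what remains.

The results are as follows.
\begin{itemize}
 \item \textbf{A final-policy guarantee at every temperature.}
 Under the token constraint, we replace $T^2$ in Eq.~\eqref{eq:old} by
 $\tO(\sqrt H)$ and divide the result by the group size $m$, down to a floor
 of $\tO(z\sqrt H/\eps)$ groups. The coefficient of the fitting error drops
 from $\Cs T^2/\beta$ to $\Cs\beta+T$. The theorem also applies without the
 token constraint, for every moment order $p>1$, and with mixed-reward
 filtering.
 \item \textbf{A matching lower bound.}
 In the regime of the earlier theorem, both terms of the new budget are
 necessary for GGPO up to logarithmic factors, for each fixed moment order.
 This holds with exact representation and exact empirical minimization.
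 \item \textbf{The best temperature.}
 When rounds sample from their references and only the token constraint is
 imposed, a temperature near $\sqrt H$ reduces the total budget from $H^3$ to
 $H$. Under the standard refresh schedule, larger temperatures cost
 proportionally more, and much smaller ones cost exponentially more.
\end{itemize}

\section{Related work}

\paragraph{Reference refresh and proximal updates.}
REBEL \citep{gao2024} and AGRO \citep{tang2025} fit KL-regularized targets
with squared losses. \citet{xu2026} study how the log-partition function is
approximated in such regressions. \citet{cao2026} give a finite-sample
guarantee for an off-policy grouped update under all-policy coverage and
bounded trajectory log ratios. \citet{huang2026} show that reference resets
mitigate coverage collapse, with sample and gradient-step bounds for softmax
linear policies. \citet{bai2026} analyze a tokenwise off-policy update in a
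linear logistic model. Their angular transfer lemma produces the factor $T^2$
in Eq.~\eqref{eq:old}. Recursions for the success probability under exact
regularized updates appear in \citet{mroueh2025}.

\paragraph{Coverage and contrastive objectives.}
Initial coverage governs fine-tuning on filtered samples \citep{huang2024} and
limits outcome-reward post-training in general \citep{mousavi2026}.
\citet{kim2026} show that coverage can improve along on-policy preference
learning, and our decreasing round weights express a similar effect. It is
known that contrastive losses allow probability to move to unsampled responses
\citep{song2024,fisch2024}. Our temperature lower bound quantifies how much of
this freedom survives a token constraint.

\paragraph{Margins and truncated losses.}
The clipped shortfall used below is a ramp loss, as in margin bounds for
classification \citep{koltchinskii2002}. We also use the fact that a
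nonnegative empirical loss can be bounded from below without controlling its
upper tail; see \citet{mendelson2015}.

\paragraph{Relation to the original GGPO analysis.}
The loss, the procedure, the approximation assumptions, and the token
constraint are those of \citet{zhang2026}. That paper and \citet{bai2026}
already observe that token log ratios of order $H^{-1/2}$ keep
likelihood-ratio moments bounded, and they use this to control behavior
mismatch. We also use it to limit the harm done by one update.
\citet[Theorem~7]{zhang2026} give a separate one-round bound at any
temperature. It has a bias proportional to $\beta$ and requires a bounded loss
and a ratio cap on all responses. Our propagation and calibration lemmas, and
the lower bounds, are new to our knowledge.

\section{From the group loss to the odds of success}\label{sec:odds}

Prompts $x$ are drawn from a distribution $\rho$, and a response $y$ receives
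a reward $r(x,y)\in\{0,1\}$. We write $J(\pi)$ for the expected reward of one
response from $\pi$, and $J_K(\pi)$ for that of the best of $K$ independent
responses. We omit $x$ when it is fixed.

The \emph{Gibbs target} of a reference $\mu$ is the policy proportional to
$\mu e^{r/\beta}$. For a candidate $\pi$, the scaled adjusted reward $w$ and
the raw GGPO loss $\ell$ of a group $y_1,\ldots,y_m$ are
\begin{equation}\label{eq:loss}
 w(y)=\frac{r(y)}\beta-\log\frac{\pi(y)}{\mu(y)},\qquad
 \ell=\beta\log\left(\frac1m\sum_{i=1}^me^{w(y_i)}\right)
      -\frac\beta m\sum_{i=1}^mw(y_i).
\end{equation}
The loss is nonnegative and vanishes exactly when $w$ is constant on the
group. In particular, the Gibbs target has zero loss on every group. The link
between $w$ and reward is the following identity.

\begin{proposition}[Odds identity]\label{prop:odds}
Fix a prompt with both correct and incorrect responses, and positive policies
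$\pi$ and $\mu$. Let $o(\pi)=\pi(r=1)/\pi(r=0)$. If
$y\sim\mu(\cdot\mid r=1)$ and $y'\sim\pi(\cdot\mid r=0)$ are independent, then
\begin{equation}\label{eq:odds}
 \frac{o(\pi)}{o(\mu)}=e^{1/\beta}\,\E\,e^{-(w(y)-w(y'))}.
\end{equation}
\end{proposition}

Appendix~\ref{app:refresh} contains the short proof. Three features of
Eq.~\eqref{eq:odds} drive the analysis. First, a pair with
$w(y)-w(y')\le1/(2\beta)$ still contributes half of the ideal progress.
Second, the exponential is nonnegative, so a pair with a very large error can
remove only its own share of the expectation. Third, the identity involves
only the reference's correct responses and the learner's incorrect responses.
These are the only responses that the behavior policy must cover.

\section{Final-policy reward under reference refresh}\label{sec:main}

\paragraph{Analyzed procedure.}
Round $t$ uses $\pi_{t-1}$ as its reference. A behavior policy $b_t$ and a
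class $\Pi_t$ are chosen from the past. The round draws $n$ independent
prompts and $m\ge2$ independent responses from $b_t$ for each prompt. It
returns a policy $\pi_t\in\Pi_t$ that approximately minimizes the average raw
loss on these groups. We say that the \emph{token constraint} holds if
responses have at most $H$ tokens and
\begin{equation}\label{eq:token}
 \left|\log\frac{\pi(a\mid s)}{\pi_{t-1}(a\mid s)}\right|\le\frac1\beta
\end{equation}
for every round $t$, candidate $\pi\in\Pi_t$, history $s$, and token $a$.

Write $\bar\beta=\max\{1,\beta\}$. For a fixed moment order, $\tO$ hides
logarithmic factors in $H$, $\bar\beta$, $\Cs$, $1/\eps$, and $1/\delta$.

\begin{theorem}[Final-policy reward guarantee, informal]\label{thm:informal}
Fix any $\beta>0$ and run $T=\lceil2\beta\log(3\Cs/\eps)\rceil$ rounds. Let
$\pi_\star$ succeed at most $\Cs$ times as often as $\pi_0$ on every prompt.
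Suppose each behavior policy covers the reference's correct responses and the
learner's incorrect responses, with moment coefficient $\cB_p$ for some
$1<p\le\infty$. Let $M$ bound the loss-cover size, and put
$z=\log(2TM/\delta)$ and $\nu=1/(p-1)$. Set $Q=\min\{\bar\beta,\sqrt H\}$
under the token constraint and $Q=\bar\beta$ otherwise. Then
\begin{equation}\label{eq:informal}
 n=\tO\left(\frac{zQ}{\eps}
   +\frac{z\cB_p}{m}\left(\frac{\Cs Q}{\eps}\right)^{1+\nu}\right)
\end{equation}
groups per round suffice for
$J(\pi_T)\ge J(\pi_\star)-\eps-\mathcal E_{\rm fit}$ with probability at least
$1-\delta$. The residual $\mathcal E_{\rm fit}$ vanishes with the combined
approximation error $\eps_A$. For $p=\infty$ it is
$O((\Cs\bar\beta+T)\cB_\infty\eps_A)$.
\end{theorem}

The precise statement, with explicit constants, is Theorem~\ref{thm:main} in
Appendix~\ref{app:setup}.

\paragraph{Interpretation of the theorem.}
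Best-of-$K$ sampling from $\pi_0$ is a valid comparator with $\Cs=K$. The
first term of Eq.~\eqref{eq:informal} is a requirement on prompts, and the
second is a requirement on responses. Coverage enters only the second, so it
can be paid for with larger groups.

The assumptions of \citet{zhang2026} give $\cB_p\le e\,\cC_p$. Our theorem
therefore applies whenever theirs does; Remark~\ref{rem:compare} gives the
full comparison. Table~\ref{tab:rates} shows the dependence on response
length. In the last row, the candidates satisfy $\pi\le e\,\pi_{t-1}$ on whole
responses. The Gibbs target at $\beta=1$ meets this cap, and the cap gives
$\cB_\infty\le e$.

\begin{table}[ht]
\centering\small
\caption{\textbf{Dependence on response length.} Each round samples from its
reference, and $m$ is constant. The two budget columns omit a common factor
$\Cs z/\eps$. All entries omit logarithms.}\label{tab:rates}
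\begin{tabular}{@{}llccc@{}}
\toprule
Analysis & Constraint & Temperature & Groups per round & Total responses\\
\midrule
\citet{zhang2026} & token & $2H+1$ & $H^2$ & $H^3$\\
Theorem~\ref{thm:main} & token & $2H+1$ & $\sqrt H$ & $H^{3/2}$\\
Corollary~\ref{cor:lag} & token & $\sqrt H$ & $\sqrt H$ & $H$\\
Theorem~\ref{thm:main} & response cap & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The proof charges the error of round $t$ with weight
$2+\Cs e^{-(t-1)/(2\beta)}$. Early errors are expensive because correct
responses are still rare. Late errors have constant weight, so extending a run
increases the fitting residual only linearly.

\paragraph{Behavior lag and practical settings.}
Suppose the token constraint holds and each behavior policy is an earlier
output at most $d$ rounds old. A temperature of order $d\sqrt H$, up to
logarithms, then makes a separate coverage assumption unnecessary. For
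constant $m$, the total budget is $\tO(dH\Cs z/\eps)$ responses
(Corollary~\ref{cor:lag}).

At a small temperature such as $\beta=0.01$, we have $Q=1$, and bounded
coverage becomes a real assumption on the learner. It is compatible with large
updates: an exact Gibbs step sampled from its reference has $\cB_\infty\le1$
at every temperature. The theorem also survives the practice of discarding
groups whose rewards are all equal, with $\cB_p^2$ in place of $\cB_p$
(Remark~\ref{rem:filter}).

\section{Lower bounds}\label{sec:lower}

Both the earlier guarantee and ours hold for every admissible class and every
solver of the stated accuracy. The next result shows that a guarantee of this
kind cannot have a substantially smaller budget.

\begin{theorem}[Optimality of the budget, informal]
Let $\beta\ge2H+1$ and $\Cs=K$, and use the number of rounds in
Theorem~\ref{thm:informal}. Suppose $\eps$ is below an absolute constant and
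$\sqrt H$ exceeds a constant multiple of $\log(HK/\eps)$. If $n$ is smaller
than Eq.~\eqref{eq:informal} by a sufficiently large polylogarithmic factor,
then GGPO can end more than $\eps$ below $J_K(\pi_0)$ with probability at
least $3/4$. This occurs for classes of at most $M$ policies that satisfy the
token constraint and contain the Gibbs target, with an exact empirical
minimizer.
\end{theorem}

Theorem~\ref{thm:lower} gives the formal statement. The factor $\sqrt H$ has a
simple source. When correctness depends on a majority of $H$ tokens, shifting
every token by $1/\beta$ destroys success probability about $\sqrt H$ times
faster than a Gibbs step builds it. During the first $\beta$ rounds, a small
class can therefore remove about $\sqrt H$ rarely sampled regions, one after
another.

Lowering the temperature reduces the number of rounds, but this helps only
down to about $\sqrt H$. Below that scale, a single update that obeys the
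token constraint can move almost all probability to responses that were never
sampled. Preventing this takes $\exp(\Omega(H/\bar\beta^2))$ samples
(Proposition~\ref{prop:temperature}). Corollary~\ref{cor:best} combines the
two bounds. Among runs of $\tO(\bar\beta)$ rounds, the third row of
Table~\ref{tab:rates} is optimal over all temperatures up to logarithms.
Finally, Remark~\ref{rem:residual} shows that the coefficient $\Cs\beta$ in
the fitting residual is necessary.

\section{Conclusion}

Tracking the odds of success gives a final-policy guarantee for GGPO at every
temperature. Under the token constraint, it determines the worst-case sample
budget up to logarithmic factors and identifies $\sqrt H$ as the best
temperature scale. A response-level cap removes the dependence on length.

The lower bounds concern GGPO with worst-case classes and worst-case choices
among empirical minimizers. They do not rule out better rates for particular
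models, solvers, or other algorithms. As in the earlier work, the upper bound
assumes the accuracy of the inner optimization. Closing the logarithmic gaps
and treating graded rewards remain open here.

\appendix

\section{Formal final-policy guarantee and proof}

\subsection{Formal setup and final-policy guarantee}\label{app:setup}

We use the procedure of Section~\ref{sec:main}. Let $\ell_t(\pi;\cdot)$ be the
loss in Eq.~\eqref{eq:loss} with reference $\pi_{t-1}$, viewed as a function
of the prompt and its group. Let $\widehat L_t(\pi)$ be its average over the
$n$ groups of round $t$, and $L_t(\pi)$ its expectation over a fresh group
from that round. All quantities are assumed measurable.

\begin{assumption}[Rewards and initial coverage]\label{ass:basic}
Rewards are deterministic and binary. The initial policy, the behavior
policies, and the candidates are positive on a common finite response set. For
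some $\Cs\ge1$, the comparator satisfies
$\pi_\star(r=1\mid x)\le\Cs\,\pi_0(r=1\mid x)$ at every prompt.
\end{assumption}

\begin{assumption}[Representation, optimization, and loss complexity]
\label{ass:errors}
There are constants $\alpha,\xi,\eta\ge0$ and $M\ge1$ such that, in every
round,
\[
 \inf_{\pi\in\Pi_t}L_t(\pi)\le\alpha,\qquad
 \widehat L_t(\pi_t)\le\inf_{\pi\in\Pi_t}\widehat L_t(\pi)+\xi.
\]
In addition, there are at most $M$ candidates, fixed before the round is
sampled, whose losses form an $\eta$-cover of
$\{\ell_t(\pi;\cdot):\pi\in\Pi_t\}$ in the supremum norm.
\end{assumption}

\begin{definition}[Combined approximation error]\label{def:error}
For a failure probability $\delta$, set
$\eps_A=4\alpha_\delta+2\xi+3\eta$ with $\alpha_\delta=\alpha/\delta$. If all
raw losses are at most $\beta$, one may instead take
$\alpha_\delta=\alpha+\log(2/\delta)/n$.
\end{definition}

\paragraph{Behavior mismatch.}
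For $1<p\le\infty$, put $\nu=1/(p-1)$ and $q=1+\nu$, so that $1/p+1/q=1$.
Define the one-sided ratio
\[
 V_t(y\mid x)=\frac{r(x,y)\,\pi_{t-1}(y\mid x)+(1-r(x,y))\,\pi_t(y\mid x)}
                   {b_t(y\mid x)}.
\]
Let $\cB_p$ be a deterministic constant such that, almost surely,
\begin{equation}\label{eq:coverage}
 \|V_t(\cdot\mid x)\|_{L^p(b_t(\cdot\mid x))}^{\,q}\le\cB_p
 \qquad\text{for all $t$ and $x$}.
\end{equation}
The coefficient $\cC_p$ of \citet{zhang2026} is the same quantity with
$\pi_t/b_t$ in place of $V_t$.

\begin{theorem}[Final reward at every temperature]\label{thm:main}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:errors} and
Eq.~\eqref{eq:coverage} hold. Fix $\beta>0$, $m\ge2$, $\eps,\delta\in(0,1)$,
$\theta\in(0,1/2]$, and any integer
$T\ge\frac{\beta}{1-\theta}\log(3\Cs/\eps)$. Define
\begin{gather*}
 A_t=2+\Cs e^{-(t-1)/(2\beta)},\qquad
 S=\sum_{t=1}^TA_t\le2T+\Cs(1+2\beta),\\
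 z=\log\frac{2TM}{\delta},\qquad
 \iota=\log\frac{24S}{\eps},\qquad
 \gamma=\bar\beta^{\min\{\nu,1\}}.
\end{gather*}
Let $\kappa=\min\{1,5\sqrt{H\iota}/\beta\}$ if the token constraint holds, and
$\kappa=1$ otherwise. If
\begin{equation}\label{eq:budget}
 n\ge\max\left\{\frac{48z\kappa T}{\eps},\;
 \frac{12z\cB_p}{m}\left(\frac{24\kappa S}{\eps}\right)^{1+\nu}\right\},
\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:final}
 J(\pi_\star)-J(\pi_T)\le\eps+
 244\,S\left(\frac{\cB_p\,\eps_A}{\theta\gamma}\right)^{1-1/p}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:informal} is the case $\theta=1/2$ with the smallest
permitted $T$, for which $\kappa T=\tO(Q)$ and $\kappa S=\tO(\Cs Q)$.

\begin{remark}[Comparison under the original assumptions]\label{rem:compare}
Assume the token constraint, $\beta\ge2H+1$, and $p\ge2$. Then
$\pi_{t-1}\le\sqrt e\,\pi_t$, so we may take $\cB_p=e\,\cC_p$. The range of
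$\beta w$ is at most $1+2H$, so raw losses are at most $\beta$. The original
round count $T=\lceil\beta\log(6\Cs/\eps)\rceil$ is permitted with
$\theta=\log2/\log(6\Cs/\eps)$. Since $S\le3\Cs T$ and $1/\theta=O(T/\beta)$,
our residual at this $T$ is
\[
 O\left(\frac{\Cs T^2}{\beta}\,\beta^{-1/p}(\cC_p\eps_A)^{1-1/p}\right).
\]
When $\cC_p$ is bounded away from one, the original residual has $\beta^{1/p}$
in place of $\beta^{-1/p}$. Taking $\theta=1/2$, which at most doubles $T$,
further replaces $\Cs T^2/\beta$ by $\Cs\beta+T$.

Two qualifications apply. First, the original finite-moment residual improves
as $\cC_p\to1$, and we do not reproduce that refinement. Second, when
$\alpha>0$, avoiding the factor $1/\delta$ in Definition~\ref{def:error}
introduces the term $\log(2/\delta)/n$. That term contributes $O(\eps)$ once
$n\ge\cB_p\log(2/\delta)(S/\eps)^{1+\nu}/(\theta\beta^\nu)$. This requirement
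is linear in $\beta$, does not involve $M$, and is implied by the original
budget.
\end{remark}

\subsection{Reference refresh and final reward}\label{app:refresh}

\begin{proof}[Proof of Proposition~\ref{prop:odds}]
On correct responses $e^{1/\beta-w}=\pi/\mu$, so
$\E e^{1/\beta-w(y)}=\pi(r=1)/\mu(r=1)$. On incorrect responses
$e^w=\mu/\pi$, so $\E e^{w(y')}=\mu(r=0)/\pi(r=0)$. Multiply the two
identities.
\end{proof}

Fix a prompt with both correct and incorrect responses. Let
$\sigma_t=\pi_t(r=1)$ and $w_t=r/\beta-\log(\pi_t/\pi_{t-1})$. Define the
measures
\[
 P_t^+(y)=\min\{1,A_t\sigma_{t-1}\}\,\pi_{t-1}(y\mid r=1),\qquad
 P_t^-(y)=(1-r(y))\,\pi_t(y).
\]
Both have mass at most one, and
\begin{equation}\label{eq:domination}
 P_t^+\le A_t\,r\,\pi_{t-1}\le A_tV_tb_t,\qquad P_t^-\le V_tb_t.
\end{equation}
For $0<c\le1$, the \emph{shortfall} of round $t$, clipped at $c$, is
\begin{equation}\label{eq:shortfall}
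 D_t^c(x)=\sum_{y,y'}P_t^+(y)P_t^-(y')
 \min\bigl\{c,\,(w_t(y)-w_t(y')-\theta/\beta)_+\bigr\}.
\end{equation}
Set $D_t^c(x)=0$ at prompts where the reward is constant.

\begin{lemma}[Linear propagation]\label{lem:propagation}
Under Assumption~\ref{ass:basic}, every sequence of positive policies
satisfies
\[
 J(\pi_\star)-J(\pi_T)\le\Cs e^{-(1-\theta)T/\beta}
 +2\sum_{t=1}^T\E_{x\sim\rho}D_t^1(x).
\]
\end{lemma}

\begin{proof}
We prove the bound at each prompt. It is immediate when the reward is
constant. Otherwise, let $\lambda=(1-\theta)/\beta$ and $o_t=o(\pi_t)$. For
independent $y\sim\pi_{t-1}(\cdot\mid r=1)$ and $y'\sim\pi_t(\cdot\mid r=0)$,
put
\[
 \zeta_t=\E\min\{1,(w_t(y)-w_t(y')-\theta/\beta)_+\}.
\]
Then $D_t^1=\min\{1,A_t\sigma_{t-1}\}(1-\sigma_t)\zeta_t$.
Proposition~\ref{prop:odds} and the inequality $e^{-a}\ge1-\min\{1,a_+\}$ give
\begin{equation}\label{eq:odds-step}
 o_t\ge e^\lambda(1-\zeta_t)\,o_{t-1}.
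\end{equation}
Define a potential $\Phi_t$ by
\[
 C_t=\max\{1,\Cs e^{-t/(2\beta)}\},\quad
 a_t=e^{\lambda(T-t)}o_t,\quad
 \psi_t=\frac{a_t}{1+a_t},\quad
 \Phi_t=\min\{C_to_t,\psi_t\}.
\]
We claim that
\begin{equation}\label{eq:potential-step}
 \Phi_{t-1}-\Phi_t\le2\Phi_{t-1}(1-\sigma_t)\zeta_t.
\end{equation}

Suppose first that $\Phi_t=C_to_t$. Then $o_t<1$, so $2(1-\sigma_t)>1$. Since
$\lambda\ge1/(2\beta)$, we have $C_te^\lambda\ge C_{t-1}$.
Eq.~\eqref{eq:odds-step} now gives
$\Phi_t\ge(1-\zeta_t)C_{t-1}o_{t-1}\ge(1-\zeta_t)\Phi_{t-1}$, which proves the
claim in this case.

Suppose instead that $\Phi_t=\psi_t$. We have $a_t\ge(1-\zeta_t)a_{t-1}$ and
$\psi_t\ge\sigma_t$, so
\[
 \psi_{t-1}-\psi_t=\psi_{t-1}(1-\psi_t)\left(1-\frac{a_t}{a_{t-1}}\right)
 \le\psi_{t-1}(1-\sigma_t)\zeta_t.
\]
As $\psi_{t-1}\ge\Phi_{t-1}$, it follows that
$\Phi_t\ge\Phi_{t-1}[1-(1-\sigma_t)\zeta_t]$. This proves
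Eq.~\eqref{eq:potential-step}.

Next, $\Phi_{t-1}\le1$ and
\[
 \Phi_{t-1}=\Phi_{t-1}\sigma_{t-1}+\Phi_{t-1}(1-\sigma_{t-1})
 \le(1+C_{t-1})\sigma_{t-1}\le A_t\sigma_{t-1}.
\]
The right side of Eq.~\eqref{eq:potential-step} is therefore at most $2D_t^1$.

It remains to bound the endpoints. We have $\Phi_T\le\psi_T=\sigma_T$. Let
$\sigma_\star=\pi_\star(r=1)$ and $\Delta=\Cs e^{-\lambda T}$. Initial
coverage gives $C_0o_0\ge\sigma_\star$, and hence
$a_0\ge\sigma_\star/\Delta$. Thus
$\psi_0\ge\sigma_\star/(\sigma_\star+\Delta)\ge\sigma_\star-\Delta$, and so
$\Phi_0\ge\sigma_\star-\Delta$. Summing over rounds completes the proof.
\end{proof}

\subsection{Token moments and truncated-loss calibration}

We use Hoeffding's lemma \citep{hoeffding1963}: if $|Y|\le a$, then
$\E e^{\lambda Y}\le e^{\lambda\E Y+\lambda^2a^2/2}$ for all real $\lambda$.
The moment bound in the next lemma is the token-span bound of
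\citet{zhang2026}. We include its proof.

\begin{lemma}[Token moments]\label{lem:moments}
Let $\pi$ and $\pi'$ be positive policies on responses of at most $H$ tokens,
with all token log ratios in $[-a,a]$. Put $v=Ha^2$. For $1<p<\infty$ and
$\iota>0$,
\[
 \E_{\pi'}(\pi/\pi')^p\le e^{p(p-1)v/2},\qquad
 \pi\bigl(\log(\pi/\pi')>v/2+\sqrt{2v\iota}\bigr)\le e^{-\iota}.
\]
\end{lemma}

\begin{proof}
At a fixed history, let $Y$ be the log ratio of a token drawn from $\pi$.
Since $\E e^{-Y}=1$, Hoeffding's lemma gives $\E Y\le a^2/2$. A second
application gives $\E e^{\lambda Y}\le e^{\lambda(\lambda+1)a^2/2}$ for
$\lambda\ge0$. Conditioning token by token yields
$\E_\pi(\pi/\pi')^\lambda\le e^{\lambda(\lambda+1)v/2}$. Take $\lambda=p-1$
for the first claim. For the second, apply Markov's inequality with
$\lambda=\sqrt{2\iota/v}$.
\end{proof}

\begin{lemma}[Clipping the shortfall]\label{lem:clip}
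With $\kappa$ and $\iota$ as in Theorem~\ref{thm:main},
$D_t^1\le D_t^\kappa+(A_t+1)e^{-\iota}$ at every prompt.
\end{lemma}

\begin{proof}
There is nothing to prove if $\kappa=1$. Otherwise the token constraint holds,
and $\kappa=5\sqrt{v\iota}<1$ with $v=H/\beta^2$. Let
$u=\log(\pi_t/\pi_{t-1})$ and $u_0=v/2+\sqrt{2v\iota}$. Apply
Lemma~\ref{lem:moments} in both directions. Since $P_t^+\le A_t\pi_{t-1}$ and
$P_t^-\le\pi_t$,
\[
 P_t^+(-u>u_0)\le A_te^{-\iota},\qquad P_t^-(u>u_0)\le e^{-\iota}.
\]
For a correct $y$ and an incorrect $y'$ outside these two sets,
\[
 w_t(y)-w_t(y')=\frac1\beta-u(y)+u(y')
 \le\frac1\beta+v+2\sqrt{2v\iota}\le\kappa,
\]
because $1/\beta$ and $v$ are each at most $\sqrt{v\iota}$. On such pairs the
summands of $D_t^1$ and $D_t^\kappa$ agree. The remaining pairs have total
mass at most $(A_t+1)e^{-\iota}$.
\end{proof}

The next lemma bounds the shortfall by a truncation of the group loss. The
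truncation level, rather than the range of the loss, will determine the
statistical error.

\begin{lemma}[Truncated-loss calibration]\label{lem:calibration}
Suppose Eq.~\eqref{eq:coverage} holds. For $\omega>0$ and $0<\kappa\le1$,
define
\[
 U_t=\kappa+\frac{6A_t\cB_p\kappa^q}{m\,\omega^\nu},\qquad
 \Gamma_t=\frac{60A_t\cB_p}{\theta\gamma\,\omega^\nu}.
\]
Then, at every prompt,
\[
 D_t^\kappa(x)\le2A_t\omega+
 2\,\E_{y_{1:m}\sim b_t^m}\min\{U_t,\,\Gamma_t\,\ell_t(\pi_t;x,y_{1:m})\}.
\]
\end{lemma}

\begin{proof}
Drop the index $t$. Put $s_0=\theta/(2\beta)$ and
$\varphi(a)=\min\{1,(|a|-s_0)_+/\kappa\}$. Form $k=\lfloor m/2\rfloor\ge m/3$
disjoint pairs from the group, and let
\[
 d_j=w(y_{2j-1})-w(y_{2j}),\qquad Y_j=\varphi(d_j)^q,\qquad \bar Y=\E Y_1.
\]
The variables $Y_1,\ldots,Y_k$ are independent, identically distributed, and
lie in $[0,1]$.

\emph{From the shortfall to one pair.}
By averaging, there is a response $y_0$ with
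$\E_{y\sim b}\varphi(w(y)-w(y_0))^q\le\bar Y$. For all $y$ and $y'$,
\[
 \min\{\kappa,(w(y)-w(y')-2s_0)_+\}
 \le\kappa\varphi(w(y)-w(y_0))+\kappa\varphi(w(y')-w(y_0)).
\]
Both measures in Eq.~\eqref{eq:shortfall} have mass at most one. Hence
$D^\kappa\le\kappa$, and Eq.~\eqref{eq:domination} with H\"older's inequality
gives
\begin{equation}\label{eq:holder}
 D^\kappa\le2A\kappa(\cB_p\bar Y)^{1/q}.
\end{equation}
Every $a\ge0$ satisfies $a\le\omega+a^q\omega^{-\nu}$. Taking
$a=\kappa(\cB_p\bar Y)^{1/q}$ yields
\begin{equation}\label{eq:linearized}
 D^\kappa\le2A\omega+\min\{\kappa,W\bar Y\},\qquad
 W=2A\cB_p\kappa^q\omega^{-\nu}.
\end{equation}

\emph{From one pair to a truncated average.}
Since $U=\kappa+3W/m$, the variables $Y_j'=WY_j/(kU)$ lie in $[0,1]$. Thus
$\min\{1,\sum_jY_j'\}\ge1-\prod_j(1-Y_j')$. By independence, the right side
has expectation at least $1-e^{-W\bar Y/U}\ge\frac12\min\{1,W\bar Y/U\}$.
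Multiplying by $U\ge\kappa$ gives
\begin{equation}\label{eq:truncated}
 \min\{\kappa,W\bar Y\}\le2\,\E\min\Bigl\{U,\frac Wk\sum_jY_j\Bigr\}.
\end{equation}

\emph{From the average to the loss.}
Let $g(a)=e^a-a-1\ge0$. Minimizing over $c$ shows that
$\ell=\frac\beta m\min_c\sum_ig(w(y_i)-c)$. The same minimum over the $j$th
pair alone is $2\log\cosh(d_j/2)$. Therefore
$\ell\ge\frac{2\beta}m\sum_j\log\cosh(d_j/2)$. We use the elementary bound
\begin{equation}\label{eq:cosh}
 \log\cosh(a/2)\ge\tfrac1{10}\,a\min\{1,a\}\qquad(a\ge0).
\end{equation}
For $a\le1$ it follows from $\log\cosh x\ge x^2/2-x^4/12$, and for $a\ge1$ it
follows by convexity.

Let $\nu'=\min\{\nu,1\}$. The function $a\min\{1,a\}^{-\nu'}$ is
nondecreasing, and $\min\{1,s_0\}\le1/\bar\beta$. For $a>s_0$, we obtain
\[
 a\min\{1,a\}\ge s_0\gamma\min\{1,a\}^{1+\nu'}
 \ge s_0\gamma\,(\kappa\varphi(a))^q.
\]
For $0\le a\le s_0$ the last expression is zero. Consequently,
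\begin{equation}\label{eq:loss-lower}
 \ell\ge\frac{\theta\gamma\kappa^q}{10m}\sum_jY_j,
 \qquad\text{and so}\qquad \frac Wk\sum_jY_j\le\Gamma\ell.
\end{equation}
Eqs.~\eqref{eq:linearized}, \eqref{eq:truncated}, and~\eqref{eq:loss-lower}
prove the lemma.
\end{proof}

\subsection{Oracle inequality across refresh rounds}

\begin{lemma}[Truncated oracle inequality]\label{lem:oracle}
In the setting of Theorem~\ref{thm:main}, fix a deterministic $\omega>0$. With
probability at least $1-\delta$,
\[
 \sum_{t=1}^T\E_t\min\{U_t,\Gamma_t\ell_t(\pi_t;\cdot)\}
 \le\eps_A\sum_{t=1}^T\Gamma_t+\frac{2z}n\sum_{t=1}^TU_t,
\]
where $\E_t$ averages over a fresh prompt and group from round $t$.
\end{lemma}

\begin{proof}
Condition on the rounds before $t$. For a cover center $\pi'$, let
$f=\min\{U_t,\Gamma_t\ell_t(\pi';\cdot)\}$, and let $\widehat f$ be its
empirical average. Since $e^{-a}\le1-a/2$ on $[0,1]$, the expectation of
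$e^{-n\widehat f/U_t}$ is at most $e^{-n\E_tf/(2U_t)}$. Markov's inequality
gives $\E_tf\le2\widehat f+2U_tz/n$ except with probability $e^{-z}$. A union
bound over centers and rounds has total failure probability at most
$\delta/2$. On the remaining event, passing from $\pi_t$ to its center and
back gives
\begin{equation}\label{eq:observed}
 \E_t\min\{U_t,\Gamma_t\ell_t(\pi_t;\cdot)\}
 \le\Gamma_t\bigl(2\widehat L_t(\pi_t)+3\eta\bigr)+\frac{2U_tz}n.
\end{equation}

Let $c_t=A_t/S$ and $Z_t=\inf_{\pi\in\Pi_t}\widehat L_t(\pi)$. The
coefficients $\Gamma_t$ are proportional to $c_t$, and
$\widehat L_t(\pi_t)\le Z_t+\xi$. It suffices to show that
$\sum_tc_tZ_t\le2\alpha_\delta$ with probability at least $1-\delta/2$. For
$\alpha_\delta=\alpha/\delta$, this follows from $\E Z_t\le\alpha$ and
Markov's inequality.

Now suppose raw losses are at most $\beta$. We have $T\ge\lceil\beta\rceil$,
and $A_t\ge A_1/2$ for $t\le\lceil\beta\rceil$. Hence
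$c_t\le A_1/S\le2/\beta$ for all $t$. The inequality $e^a\le1+2a$ on $[0,1]$
gives $\E_te^{c_t\ell_t(\pi;\cdot)/2}\le e^{c_tL_t(\pi)}$ for each fixed
candidate. The conditional expectation of $e^{nc_tZ_t/2}$ given the past is
therefore at most $e^{nc_t\alpha}$. Iterating over rounds and applying
Markov's inequality gives $\sum_tc_tZ_t\le2\alpha+2\log(2/\delta)/n$ with the
required probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1: Reduce final reward to clipped shortfalls.}
The choice of $T$ gives $\Cs e^{-(1-\theta)T/\beta}\le\eps/3$. Since
$A_t\ge2$, we also have $2\sum_t(A_t+1)e^{-\iota}\le3Se^{-\iota}=\eps/8$.
Lemmas~\ref{lem:propagation} and~\ref{lem:clip} imply
\[
 J(\pi_\star)-J(\pi_T)\le\frac\eps2+2\sum_{t=1}^T\E_xD_t^\kappa(x).
\]

\textbf{Step 2: Bound the shortfalls from the data.}
Let $\omega_0=\eps/(24S)$ and fix a deterministic $\omega\ge\omega_0$.
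Lemmas~\ref{lem:calibration} and~\ref{lem:oracle} give, with probability at
least $1-\delta$,
\[
 2\sum_t\E_xD_t^\kappa\le4S\omega
 +\frac{240S\cB_p\eps_A}{\theta\gamma\,\omega^\nu}
 +\frac{8\kappa Tz}n+\frac{48S\cB_p\kappa^qz}{mn\,\omega^\nu}.
\]
The first condition in Eq.~\eqref{eq:budget} bounds the third term by
$\eps/6$. The second condition reads $mn\ge12z\cB_p(\kappa/\omega_0)^q$, and
bounds the fourth term by $4S\omega_0=\eps/6$. Thus
\begin{equation}\label{eq:master}
 J(\pi_\star)-J(\pi_T)\le\frac{5\eps}6+4S\omega
 +\frac{240S\cB_p\eps_A}{\theta\gamma\,\omega^\nu}.
\end{equation}

\textbf{Step 3: Choose the free parameter.}
Let $\omega_1=(\cB_p\eps_A/(\theta\gamma))^{1/q}$ and take
$\omega=\max\{\omega_0,\omega_1\}$. Then $4S\omega\le\eps/6+4S\omega_1$, and
the last term of Eq.~\eqref{eq:master} is at most $240S\omega_1$. This proves
Eq.~\eqref{eq:final}.
\end{proof}

\subsection{Behavior lag and mixed-reward filtering}

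\begin{corollary}[Stored behavior policies]\label{cor:lag}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:errors} and the token
constraint hold. Let $b_t=\pi_{t-d_t}$ with $1\le d_t\le\min\{d,t\}$. Take
$T=\lceil2\beta\log(3\Cs/\eps)\rceil$ and suppose $\beta\ge d\sqrt{H\iota}$.
Then
\[
 n=O\left(\frac{z\sqrt{H\iota}}{\eps}
   \left(\log\frac{3\Cs}\eps+\frac{\Cs}m\right)\right)
\]
groups per round suffice for
$J(\pi_\star)-J(\pi_T)\le\eps+O((\Cs\beta+T)\eps_A)$ with probability at least
$1-\delta$. The implied constants are absolute.
\end{corollary}

\begin{proof}
Take $\theta=1/2$ and $p=1+\iota$, so that $\nu=1/\iota\le1$. The token log
ratios of both $\pi_{t-1}$ and $\pi_t$ to $b_t$ lie in $[-d/\beta,d/\beta]$.
Lemma~\ref{lem:moments} gives
\[
 (\E_{b_t}V_t^p)^\nu\le2^\nu\exp\frac{pHd^2}{2\beta^2}\le2e,
\]
so we may take $\cB_p=2e$. Moreover, $(24\kappa S/\eps)^\nu\le e$.
Substituting $\kappa\le5\sqrt{H\iota}/\beta$ in Eq.~\eqref{eq:budget} gives
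the stated budget. For the residual, use Eq.~\eqref{eq:master} with
$\omega=\omega_0$, for which $\omega^{-\nu}=e$.
\end{proof}

Because $\iota$ grows only logarithmically with $\beta$, the temperature
condition holds for some $\beta=\tO(d\sqrt H)$. This gives the totals stated
in Section~\ref{sec:main}.

\begin{remark}[Mixed-reward filtering]\label{rem:filter}
Replace the loss by zero on groups whose rewards are all equal, and impose
Assumption~\ref{ass:errors} on this filtered loss. Let $n$ count groups before
filtering. Then Theorem~\ref{thm:main} holds with $\cB_p^2$ in place of
$\cB_p$.

Only Lemma~\ref{lem:calibration} changes. Multiply $Y_j$ by the indicator that
$r(y_{2j-1})\ne r(y_{2j})$. Every $Y_j$ then vanishes on a discarded group, so
Eq.~\eqref{eq:loss-lower} holds for the filtered loss. Each pair in
Eq.~\eqref{eq:shortfall} has unequal rewards, and its clipped error is at most
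$\kappa\varphi(w(y)-w(y'))$. Eq.~\eqref{eq:domination} and H\"older's
inequality under $b\otimes b$ give $D^\kappa\le A\kappa(\cB_p^2\bar Y)^{1/q}$.
This replaces Eq.~\eqref{eq:holder}, and the remaining steps are the same.
\end{remark}

\section{Formal lower bounds and proofs}

We use two facts about the token constraint. First, the Gibbs target satisfies
it, as noted by \citet{zhang2026}. Indeed, its token ratio to $\mu$ is
$Z(sa)/Z(s)$, where $Z(s)=\E_\mu[e^{r/\beta}\mid s]\in[1,e^{1/\beta}]$.
Second, consider a token in $\{-1,+1\}$, which we call a \emph{sign}. Its
\emph{logit} is $\log[\pi(+1\mid s)/\pi(-1\mid s)]$. Changing the logit by at
most $1/\beta$ changes both log probabilities by at most $1/\beta$.

The formula for the Gibbs target also shows that a Gibbs step changes any
logit by at most $1/\beta$. It multiplies the probability of success,
conditional on any history, by at most $e^{1/\beta}$.

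\subsection{The per-round budget}

\begin{theorem}[Sample lower bound]\label{thm:lower}
Fix integers $K\ge1$, $M\ge2$, $m\ge2$, and $T\ge\beta$. Let
$0<\eps\le1/30$, $\cC\ge1$, $1<p\le\infty$, and $\nu=1/(p-1)$. Put
\[
 \Lambda=\frac T\beta+\log\frac{8H}\eps,\qquad
 F=\left\lfloor\frac{\min\{\beta,\sqrt H\}}{20\Lambda}\right\rfloor,\qquad
 N=\lfloor\log_2M\rfloor.
\]
Suppose $F\ge1$ and
\begin{equation}\label{eq:lower}
 n\le\frac N{200}\max\left\{\frac F{8\eps},\;
 \frac{\cC}m\left(\frac{KF}{22\eps}\right)^{1+\nu}\right\}.
\end{equation}
Then there is an instance of the procedure such that, with probability at
least $3/4$,
\[
 J(\pi_T)<J_K(\pi_0)-\eps.
\]
In this instance, every class has at most $M$ policies, contains the Gibbs
target, and satisfies the token constraint. Every output has zero empirical
loss. If $p=\infty$ and $\cC=1$, then $b_t=\pi_{t-1}$. If $\beta\ge2H+1$, then
both $\cB_p$ and $\cC_p$ can be bounded by $4^{1+\nu}\cC$.
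\end{theorem}

For the schedule of Theorem~\ref{thm:informal}, $\Lambda=O(\log(HK/\eps))$.
When $\beta\ge2H+1$, Eq.~\eqref{eq:lower} therefore matches
Eq.~\eqref{eq:budget} up to logarithmic factors at constant confidence.

\begin{proof}
The hypotheses give $\Lambda\ge5$ and $H\ge10^4$. Let $H'\in\{H-1,H-2\}$ be
odd, and let $\tau=\lfloor\beta/F\rfloor$. Then
\begin{equation}\label{eq:tau}
 F\tau\le\beta\le T,\qquad \tau\ge19\Lambda\max\{1,\beta/\sqrt H\}.
\end{equation}

\textbf{Step 1: Prompts and rewards.}
The first token either ends the response, which is then called \emph{null} and
is incorrect, or selects a \emph{cell}. In a cell, $H'$ signs follow, and the
response is correct exactly when their sum is positive. Under $\pi_0$ the
signs are independent and uniform. There are $NF$ cells in all, indexed by
$(i,j)\in\{1,\ldots,N\}\times\{1,\ldots,F\}$. We arrange them in one of two
ways.
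\begin{itemize}
 \item[(A)] Suppose the first term attains the maximum in
 Eq.~\eqref{eq:lower}. Give each cell its own prompt, of probability
 $8\eps/(NF)$, and let $\pi_0$ select the cell with probability $1/2$. Put the
 remaining probability on one further prompt, with the same responses and zero
 reward. Then $J_K(\pi_0)\ge J(\pi_0)=2\eps$.
 \item[(B)] Otherwise, use $N$ equally likely prompts. Prompt $i$ contains the
 cells $(i,1),\ldots,(i,F)$, and $\pi_0$ selects each with probability
 $8\eps/(KF)$. Then
 $J_K(\pi_0)=1-(1-4\eps/K)^K\ge1-e^{-4\eps}\ge2\eps$.
\end{itemize}

\textbf{Step 2: Classes and solver.}
Divide the first $F\tau$ rounds into $F$ phases of length $\tau$. During phase
$j$, call the cells $(1,j),\ldots,(N,j)$ \emph{active}. For each set $I$ of
active cells, define a candidate $\pi^I$ as follows. Inside a cell of $I$,
every sign logit is that of $\pi_{t-1}$ minus $1/\beta$. All other token
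distributions, including that of the first token, are those of the Gibbs
target.

Let $\Pi_t$ consist of these $2^N\le M$ candidates. They satisfy the token
constraint, and $\pi^\varnothing$ is the Gibbs target. The solver takes $I$ to
be the set of active cells containing no response sampled in this round. Since
$\pi^I$ agrees with the Gibbs target on every response outside the cells of
$I$, its empirical loss is zero. After round $F\tau$, the class contains only
the Gibbs target.

\textbf{Step 3: Behavior policies.}
In arrangement (A), and in all rounds after $F\tau$, let $b_t=\pi_{t-1}$. In
the phases of arrangement (B), each prompt has one active cell. Let $a$ be its
probability under $\pi_{t-1}$. Obtain $b_t$ from $\pi_{t-1}$ by scaling this
cell down to probability $a^{1+\nu}/\cC$ and moving the difference to the null
response. This changes nothing when $\nu=0$ and $\cC=1$.

For finite $p$, the identity $(1+\nu)(p-1)=p$ gives
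$\E_{b_t}(\pi_{t-1}/b_t)^p\le1+\cC^{p-1}$. For $p=\infty$, we have
$\pi_{t-1}/b_t\le\cC$. If $\beta\ge2H+1$, then $\pi_t\le\sqrt e\,\pi_{t-1}$.
Both coverage coefficients are then at most
$e^{(1+\nu)/2}2^\nu\cC\le4^{1+\nu}\cC$.

\textbf{Step 4: Active cells are rarely sampled.}
Condition on the past, and fix an active cell. In arrangement (A), the
probability that the round samples a response from it is at most
$8n\eps/(NF)\le1/200$. In arrangement (B), the token constraint and
$t\le\beta$ give $a\le8e\eps/(KF)\le22\eps/(KF)$. The probability is then at
most $nma^{1+\nu}/(N\cC)\le1/200$.

Let $G$ count the rounds of its phase in which the cell is sampled. Successive
conditioning gives $\E16^G\le(1+15/200)^\tau$. By Eq.~\eqref{eq:tau},
\begin{equation}\label{eq:hits}
 \Pr[G>\tau/4]\le(1.075/2)^\tau\le e^{-\tau/2}\le e^{-\Lambda}.
\end{equation}

\textbf{Step 5: A rarely sampled cell loses its correct responses.}
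Before its phase, the cell has received only Gibbs steps, at most $\beta$ of
them. Its signs therefore have a distribution proportional to $e^{cr}$ for
some $c\in[0,1]$. Consider a sign followed by $k$ further signs. Let $f_+$ and
$f_-$ be the success probabilities under uniform continuation when this sign
is $+1$ and $-1$. Their difference is the probability that $k$ uniform signs
have one specified sum. Hence
\[
 0\le f_+-f_-\le2^{-k}\binom k{\lfloor k/2\rfloor}\le\frac1{\sqrt{k+1}}.
\]
At the start of the phase, the logit of this sign is
\[
 \log\frac{1+(e^c-1)f_+}{1+(e^c-1)f_-}\le(e-1)(f_+-f_-)\le\frac2{\sqrt{k+1}}.
\]

Suppose $G\le\tau/4$. The phase lowers every logit in the cell by at least
$(\tau-2G)/\beta\ge v$, where $v=\tau/(2\beta)$. At the end of the phase, the
conditional mean of this sign, given any preceding signs, is at most
\[
 \tanh\left(\frac1{\sqrt{k+1}}-\frac v2\right)
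 \le\frac1{\sqrt{k+1}}-\tanh\frac v2.
\]
Eq.~\eqref{eq:tau} gives $9.5\Lambda/\sqrt H\le v\le1/2$. Since
$\tanh(v/2)\ge v/3$ in this range and $\sqrt{H'}\ge0.99\sqrt H$, we have
$\sqrt{H'}\tanh(v/2)\ge3\Lambda$. Along every path, the conditional means thus
sum to at most
\[
 2\sqrt{H'}-H'\tanh(v/2)\le-(3\Lambda-2)\sqrt{H'}.
\]
Apply Hoeffding's lemma sign by sign, followed by Markov's inequality. The
probability of success within the cell is then at most
$e^{-(3\Lambda-2)^2/2}\le e^{-\Lambda}$. The later Gibbs steps raise it to at
most $e^{T/\beta-\Lambda}\le\eps/8$.

\textbf{Step 6: Final reward.}
Each prompt has at most $F\le H$ cells. By Eq.~\eqref{eq:hits}, all of them
have $G\le\tau/4$ except with probability $Fe^{-\Lambda}\le\eps/8$. Step~5
therefore gives $\E J(\pi_T)\le\eps/4$. By Markov's inequality,
$J(\pi_T)<\eps\le J_K(\pi_0)-\eps$ with probability at least $3/4$.
\end{proof}

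\subsection{The temperature and the fitting residual}

\begin{proposition}[Failure at low temperature]\label{prop:temperature}
Let $\beta>0$ and $1\le T\le H/(40\bar\beta)$. There is an instance with
$J(\pi_0)\ge1/2$ and $b_t=\pi_{t-1}$ such that
\[
 \Pr\left[J(\pi_T)\le e^{-H/(40\bar\beta^2)}\right]
 \ge1-mn\,e^{-H/(200\bar\beta^2)}.
\]
Every class has at most two policies, contains the Gibbs target, and satisfies
the token constraint. Every output has zero empirical loss.
\end{proposition}

\begin{proof}
Use one prompt, and let $\pi_0$ generate $H$ uniform signs with sum $\Sigma$.
Define
\[
 r=\mathbf 1\{\Sigma\le0\},\qquad c=\frac H{10\bar\beta},\qquad
 f=r+\tfrac12(\Sigma-c)_+,\qquad \widetilde\pi\propto\pi_0e^{f/\beta}.
\]
Flipping one sign moves the two terms of $f$ in opposite directions, each by
at most one. Every logit of $\widetilde\pi$ is thus at most $1/\beta$ in
absolute value, and $\widetilde\pi$ satisfies the token constraint.

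Let $\Pi_1$ contain $\widetilde\pi$ and the Gibbs target. Let later classes
contain only their Gibbs targets. If all first-round responses have
$\Sigma\le c$, then $\widetilde\pi$ has zero empirical loss, and the solver
returns it. Otherwise the solver returns the Gibbs target. By Hoeffding's
inequality, the second case has probability at most
$mn\,e^{-c^2/(2H)}=mn\,e^{-H/(200\bar\beta^2)}$.

By Eq.~\eqref{eq:cosh}, the normalizer of $\widetilde\pi$ satisfies
\[
 Z=\E_{\pi_0}e^{f/\beta}\ge e^{-c/(2\beta)}\cosh^H\frac1{2\beta}
 \ge\exp\frac H{20\beta\bar\beta}.
\]
Correct responses have $f=1$, so $J(\widetilde\pi)\le e^{1/\beta}/Z$. After
$T-1$ further Gibbs steps,
$J(\pi_T)\le e^{T/\beta}/Z\le e^{-H/(40\beta\bar\beta)}
\le e^{-H/(40\bar\beta^2)}$.
\end{proof}

\begin{corollary}[No temperature improves on linear cost]\label{cor:best}
Let $K$, $M$, $m$, $\eps$, and $N$ be as in Theorem~\ref{thm:lower}. Fix
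$\Lambda_0\ge\log(8HKN/\eps)$ and suppose $H\ge10^6\Lambda_0^3$. Choose any
$\beta>0$ and any $T$ with $\beta\le T\le\Lambda_0\bar\beta$. Consider all
instances with $b_t=\pi_{t-1}$ that satisfy the token constraint and
Assumption~\ref{ass:errors} with $\alpha=\xi=\eta=0$. If
$J(\pi_T)\ge J_K(\pi_0)-\eps$ with probability at least $3/4$ on each of them,
then
\[
 mTn=\Omega\left(\frac{HK\log M}{\eps\Lambda_0^2}\right).
\]
\end{corollary}

\begin{proof}
Suppose $\bar\beta^2\le H/(200\Lambda_0)$. Then $T\le H/(200\bar\beta)$, so
Proposition~\ref{prop:temperature} applies. It gives
$J(\pi_T)\le e^{-5\Lambda_0}<1/2-\eps$ with probability at least
$1-mne^{-\Lambda_0}$. Hence $mn\ge\frac34e^{\Lambda_0}\ge HKN/\eps$.

Otherwise $\beta=\bar\beta>\sqrt{H/(200\Lambda_0)}$. In
Theorem~\ref{thm:lower} we then have $\Lambda\le2\Lambda_0$, $F\ge1$, and
$F=\Omega(\sqrt H\Lambda_0^{-3/2})$. Taking $p=\infty$ and $\cC=1$ gives
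$mn=\Omega(NKF/\eps)$. Multiply by $T\ge\beta=\Omega(\sqrt{H/\Lambda_0})$.
\end{proof}

The restriction $T\ge\beta$ loses nothing when $K\ge6$. Starting from success
probability $1/K$, fewer than $\beta$ exact Gibbs steps reach at most $e/K$,
whereas $J_K(\pi_0)\ge1-1/e$.

\begin{remark}[The coefficient of the fitting error]\label{rem:residual}
Let $\beta\ge1$, $K\ge2$, and $\alpha>0$. Take one prompt of probability
$a=\min\{1,K\beta\alpha\}$ on which $\pi_0$ succeeds with probability $1/K$.
Put the remaining probability on a prompt with zero reward. Let
$\Pi_t=\{\pi_0\}$ and $b_t=\pi_0$ in every round. Jensen's inequality gives
\[
 L_t(\pi_0)\le a\left[\beta\log\left(1+\frac{e^{1/\beta}-1}K\right)
 -\frac1K\right]\le\frac a{K\beta}\le\alpha.
\]
On the other hand, $J_K(\pi_0)-J(\pi_T)=a[1-(1-1/K)^K-1/K]\ge a/4$. Thus a
residual of order $\min\{1,\Cs\beta\alpha\}$ is unavoidable, for any sample
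size and any number of rounds.
\end{remark}

\end{document}
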